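# Resubstitution Bounds for Convex Partitions: The Square-Root Law Holds in Three Dimensions and Fails in Eight

Claude

*Autonomous unpublished manuscript*

Upper and lower bounds are proved for the error of the resubstitution estimate when a rule may choose, from $n$ observations, any partition of $\mathbb R^m$ into $k$ convex cells. For bounded densities on a cube and $m\le3$, the worst-case error has order $\sqrt{k/n}$, as it does for a partition fixed in advance. For $m\ge8$ this fails by a polynomial factor, even under the uniform density. For every $m\ge4$, the best exponent of $k/n$ is greater than $2/(m+1)$ and at most $4/(m+1)$.

## 1. Introduction

Let $(X,\theta),(X_1,\theta_1),\ldots,(X_n,\theta_n)$ be independent and identically distributed, with observations in $\mathbb R^m$ and states in $\{1,\ldots,M\}$, where $M\le\infty$. A discrimination rule uses the data $V_n=(X_1,\theta_1,\ldots,X_n,\theta_n)$ to select a decision function $g$. Its conditional probability of error and its resubstitution estimate are $L_n=L(g)$ and $\hat L_n=\hat L(g)$, where

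$$L(g)=P\{g(X)\ne\theta\mid V_n\},\qquad \hat L(g)=n^{-1}\sum_{i=1}^n I_{\{g(X_i)\ne\theta_i\}}.$$

Devroye and Wagner [1] bounded $|L_n-\hat L_n|$ for histogram rules on a fixed partition with $k$ cells. For fixed $M$ their bound has order $\sqrt{k/n}$. They obtained a much weaker bound for nearest neighbor rules with $k$ prototypes, whose partition depends on the data. That proof uses only the fact that each cell is an intersection of at most $k-1$ halfspaces. Apart from boundary points, this is true of every partition of $\mathbb R^m$ into $k$ convex sets.

This suggests a question. Suppose that the data may select *any* convex partition, but that $X$ is well behaved, say uniform on a cube. Is resubstitution then less reliable, in order of magnitude, than for a fixed partition? We show that

(i) for $m\le3$ it is not,

(ii) for $m\ge4$ the error is $O((k/n)^\gamma)$ for some $\gamma>2/(m+1)$, and

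(iii) for $m\ge8$ the error can reach the order $(k/n)^{2/(\lfloor m/2\rfloor+1)}$.

The closest general result is that of Lugosi and Nobel [2]. With one hyperplane counted for each pair of cells, it gives the distribution-free order $\sqrt{k^2\log n/n}$. For two-state nearest neighbor rules in fixed dimension, the Vapnik–Chervonenkis dimension is $O(k\log k)$ (Anthony [3]), which gives $\sqrt{k\log k/n}$. By (iii), no such bound extends to all convex partitions.

For a single convex set, the entropy was found by Bronshtein [4]. The largest deviation of the empirical measure over convex sets has order $n^{-2/(m+1)}$ for $m\ge4$ (see Kur, Dagan and Rakhlin [5]), and exceeds the order $n^{-1/2}$ for $m=3$ (Dudley [6]). Thus (i) and (ii) cannot be obtained by treating each cell as an arbitrary convex set. They depend on the cells filling space.

## 2. Main Results

Let $\mathscr C_k$ be the class of decision functions that are constant on the cells of some partition of $\mathbb R^m$ into at most $k$ convex sets. A rule that selects a member of $\mathscr C_k$ will be called a *convex partition rule*. Both the cells and their states may depend on the data in any way. Examples are nearest neighbor rules with $k$ prototypes, linear rules with $k$ affine discriminants, and trees with hyperplane splits and $k$ leaves. Every such rule satisfies

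$$|L_n-\hat L_n|\le\Delta_{n,k}=\sup_{g\in\mathscr C_k}|L(g)-\hat L(g)|.$$

Changing one data point changes $\Delta_{n,k}$ by at most $1/n$, so the bounded differences inequality [7] gives

$$P\{|L_n-\hat L_n|\ge E\Delta_{n,k}+\epsilon\}\le e^{-2n\epsilon^2},\qquad\epsilon>0. \tag{1}$$

It remains to find the size of $E\Delta_{n,k}$. Throughout, $1\le k\le n$, and $X$ has a density that is bounded by $b$ and vanishes outside $\Omega=[0,1]^m$. The letters $c,C$ denote positive constants that depend only on $m$ and $b$ and may change from line to line. All proofs are in the Appendix.

**Theorem 1.** If $m\le3$, then for every $M\le\infty$,
$$E\Delta_{n,k}\le C\sqrt{k/n}.$$

This order is exact. Call the distribution in which $X$ is uniform on $\Omega$, and $\theta$ is independent of $X$ and uniform on $\{1,2\}$, the *uniform noise distribution*. Under it, in every dimension, majority voting on $k$ fixed slabs of equal probability already has

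$$E(L_n-\hat L_n)\ge\tfrac14\sqrt{k/n}. \tag{2}$$

In three dimensions, then, a search over all convex partitions costs only a constant factor, although the cells may have on the order of $k^2$ faces in total.

**Theorem 2.** For each $m\ge4$ there is a $\gamma>2/(m+1)$, depending only on $m$, such that for every $M\le\infty$,
$$E\Delta_{n,k}\le C(k/n)^\gamma .$$

Two facts underlie these theorems. First, because the cells are disjoint, their rough positions and shapes can be recorded with a number of bits per cell that does not grow with $k$. Second, wherever two convex cells are close to each other along an extended region, both are nearly flat there, and flat boundaries are cheaper to describe than round ones.

The next theorem shows that the exponent must deteriorate with the dimension.

**Theorem 3.** Let $m\ge8$ and $q=\lfloor m/2\rfloor$. Under the uniform noise distribution there is a convex partition rule with at most $k$ cells for which
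$$E(L_n-\hat L_n)\ge c\sqrt{k/n}\;\big(\min\{k,n/k\}\big)^{(q-3)/(2q+2)} .$$

The right side equals
$$c\,(k/n)^{2/(q+1)}\quad\text{if } n\le k^2,\qquad\qquad c\sqrt{k^{2-4/(q+1)}/n}\quad\text{if } n\ge k^2 .$$
For example, let $m=8$ and $n=k^2$. The error is $O(n^{-1/4})$ for a fixed partition and $O(n^{-1/4}\sqrt{\log n})$ for a nearest neighbor rule, but a convex partition rule can have a bias of order $n^{-1/5}$. The second expression shows that the exponent of $k^2$ in the count of hyperplanes cannot be lowered for all dimensions simultaneously, even when $X$ is uniform.

The construction is easy to describe. Take a polytope $\Pi\subset\mathbb R^q$ with disjoint caps $K_1,\ldots,K_s$. The $2s$ convex sets $K_i\times\Pi$ and $\Pi\times K_j$ overlap in the $s^2$ blocks $K_i\times K_j$. Each block can be awarded to either of the two sets containing it, independently of the other blocks, and all $2s$ sets remain convex. Nested copies of this arrangement give the blocks enough volume to matter.

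Let $\gamma_m$ be the supremum of the exponents $\gamma$ for which $E\Delta_{n,k}=O((k/n)^\gamma)$ uniformly in $k\le n$ under our assumptions. We have
$$\gamma_m=\frac12\quad(m\le3),\qquad\qquad \frac2{m+1}<\gamma_m\le\min\Big\{\frac12,\frac2{\lfloor m/2\rfloor+1}\Big\}\le\frac4{m+1}\quad(m\ge4).$$
For $m\ge4$ this determines $\gamma_m$ only to within a factor of two. In particular, we do not know whether the square-root law holds for $4\le m\le7$.

## 3. Appendix

Write $\lambda$ for Lebesgue measure, $\mu$ and $\nu$ for the laws of $X$ and $(X,\theta)$, and $\mu_n,\nu_n$ for the empirical measures. Ellipsoids are open, and $tB$ is the dilate of an ellipsoid $B$ about its center. Disjoint convex sets can be separated by lexicographic halfspaces [8]. Hence $\mathscr C_k$ is a Borel family with finitely many parameters, and $\Delta_{n,k}$ is measurable for the completed probability measure.

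We use four standard results.

(A) A convex body in $\mathbb R^m$ contains an ellipsoid $E$ and is contained in the closure of $mE$ (John [9]).

(B) For $0<\delta\le1$, a convex body in the unit ball of $\mathbb R^p$ is contained in a polytope with at most $C\delta^{-(p-1)/2}$ facets that lies within distance $\delta$ of it (Dudley [10]).

(C) For $m\ge2$, $0<\delta\le1$ and an ellipsoid $B\subset\mathbb R^m$, there are at most $\exp(C\delta^{-(m-1)/2})$ pairs of Borel sets $F^-\subset F^+$, with $\lambda(F^+\setminus F^-)\le\delta\lambda(B)$, such that every convex subset of $B$ lies between the members of some pair ([4]; see [5, Lemma 3]). We call such a pair a *bracket* and $F^+\setminus F^-$ its *gap*.

(D) For at most $e^H$ functions with $|f|\le1$ and $\nu f^2\le v$, where $H\ge1$, Bernstein's inequality [7] gives
$$E\max_f|\nu_nf-\nu f|\le C\big(\sqrt{vH/n}+H/n\big).$$

### Four lemmas

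The first lemma combines an overlap count in the manner of Córdoba [11] with the Kleitman–Winston idea of counting independent sets by removing vertices of large degree [12].

**Lemma 1.** To every convex $A\subset\Omega$ of positive volume one can assign an ellipsoid $B(A)$ with
$$(8m)^{-1}B(A)\subset A\subset B(A)$$
so that the following holds. Call $\{B(A_1),\ldots,B(A_s)\}$ the *frame* of $\{A_1,\ldots,A_s\}$. For real $r>0$ and $\beta\ge1$, the families of at most $r$ disjoint convex subsets of $\Omega$, each of volume at least $1/(\beta r)$, have at most $(e\beta)^{Cr}$ different frames.

*Proof.* Call ellipsoids $E,F$ *close* if $\frac12E\subset F$ and $\frac12F\subset E$. Represent an ellipsoid as the image of the unit ball under $x\mapsto x_0+Tx$, with $T$ positive definite. Two ellipsoids whose semiaxes are all at least $\sigma$ are close whenever
$$|x_0-x_0'|+\|T-T'\|\le\sigma/2. \tag{3}$$

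For $v\in\{1,\frac12,\frac14,\ldots\}$, let $\mathscr N_v$ be a maximal family of pairwise non-close ellipsoids in $\Omega$ with volumes in $[m^{-m}v,2v]$. It is finite by (3). If $v\le\lambda(A)<2v$, choose $E\in\mathscr N_v$ close to the ellipsoid given by (A). Then $\frac12E\subset A\subset4mE$, and we put $B(A)=4mE$.

Fix $E\in\mathscr N_v$, and consider the $F\in\mathscr N_v$ with $\lambda(\frac12E\cap\frac12F)\ge\eta v$. In coordinates in which $\frac12E$ is the unit ball, the semiaxes $\sigma_l$ of $\frac12F$ satisfy $\prod\sigma_l\le C$ and $\prod\min(\sigma_l,1)\ge c\eta$. They therefore lie in $[c\eta,C/\eta]$, and the center of $F$ has norm at most $C/\eta$. By (3) there are at most $(C/\eta)^w$ such $F$, where $w=2(m^2+m)$. Consequently the $i$th largest of the numbers $\lambda(\frac12E\cap\frac12F)$ is at most $Cvi^{-1/w}$, and any $D$ of them sum to at most $CvD^{1-1/w}$.

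If $S\subset\mathscr N_v$ has $s\ge1$ members, the Cauchy–Schwarz inequality on $\Omega$ gives
$$\sum_{E,F\in S}\lambda(\tfrac12E\cap\tfrac12F)\ge cs^2v^2.$$
So for some $E\in S$, the set $\frac12E$ meets at least
$$D(s)=\max\{1,c(sv)^{w/(w-1)}\}$$
of the sets $\frac12F$, $F\in S$, counting itself.

For $0<z\le1$ let $Z(S)=\sum_Iz^{|I|}$, the sum being over the subfamilies $I\subset S$ whose halves are disjoint. Put $a=1/(2w)$ and $\phi(s)=(2/a)z^aD(s)^{a-1}$. The function $\phi$ is nonincreasing, and
$$z(1+\phi(s))^{1-D(s)}\le\phi(s). \tag{4}$$
This is immediate if $\phi\ge z$. Otherwise $\phi<1$, $y=zD>1$ and $\phi D=(2/a)y^a\ge2$. Then $(1+\phi)^{D-1}\ge2^{\phi D}/2\ge y/2$, which gives (4).

Splitting $Z(S)$ according to whether $I$ contains the ellipsoid $E$ found above, we obtain from (4), by induction on $s$,
$$Z(S)\le\prod_{i\le s}(1+\phi(i)).$$
Since $(1-a)w/(w-1)>1$, we have $\sum_i\phi(i)\le Cz^a/v$. Only values $v>1/(2\beta r)$ occur in the families to be counted. Their number of frames is thus at most
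$$z^{-r}\prod_vZ(\mathscr N_v)\le z^{-r}\exp(Cz^a\beta r).$$
Take $z=\beta^{-1/a}$. Q.E.D.

**Lemma 2.** Let $t\ge\sqrt{n/k}$. Let $T$ be the largest number of $X_1,\ldots,X_n$ that can be covered by at most $k$ disjoint convex sets, each of volume less than $t/n$. Then $ET\le Ckt$.

*Proof.* We may take the sets to be convex hulls of observations. Let $K\ge m$ be a large constant, and call a set *heavy* if it contains more than $Kt$ observations. The other sets contribute at most $Kkt$. With probability one, every heavy set has positive volume.

For $j\ge1$, let $T_j$ be the largest number of observations covered by disjoint heavy sets with volumes in $[2^{-j}t/n,2^{1-j}t/n)$. Suppose that $T_j=s\ge n2^{-j}/t$. A maximizing family has at most $r=s/(Kt)$ members, and Lemma 1 applies with $\beta=K4^jt$. For each possible frame, the union of the ellipsoids has $\mu$-measure at most $Cr2^{-j}t/n$. The probability that this union contains $s$ or more observations is at most $(C2^{-j}/K)^s$. For $K$ large enough,
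$$P\{T_j=s\}\le\Big[(eK4^jt)^{C/(Kt)}\,C2^{-j}/K\Big]^s\le2^{-s(1+j/2)}.$$
Thus $ET_j\le n2^{-j}/t+2^{1-j/2}$, and $ET\le Kkt+n/t+5\le Ckt$. Q.E.D.

From here through Lemma 4, let $m\ge3$ and $p=m-1$. The next lemma is a randomized form of Dudley's construction [10], using Minty's parametrization of supporting planes [13]. For related shape-sensitive approximations, see [14].

**Lemma 3.** For $N\ge2$ there is a family of at most $\exp(CN\log^2N)$ functions with the following property. For every convex 1-Lipschitz $f$ on $\mathbb R^p$ with $|f(0)|\le1$, the family contains an $\tilde f$ such that
$$|f(y)-\tilde f(y)|\le Cu$$
whenever $y$ lies on a segment in the unit ball, of length $L\ge0$, along which $f$ is within $u$ of an affine function, and
$$(L+\sqrt u)\,u^{(p-1)/2}\ge1/N. \tag{5}$$

*Proof.* Call such a $u$ *admissible* at $y$. The value $u=1$ is always admissible, so it suffices to consider $u\le1$. These values are all at least $u_0=(3N)^{-2/(p-1)}$.

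Every $\zeta\in\mathbb R^p$ can be written as $w+g$ with $g\in\partial f(w)$, by minimizing $f(w)+|w-\zeta|^2/2$. Let $a_\zeta$ be the corresponding supporting affine function. If $\zeta'=y'+g'$ with $g'\in\partial f(y')$, monotonicity of $\partial f$ gives $|\zeta-\zeta'|\ge|w-y'|$ and
$$0\le f(y')-a_\zeta(y')\le\langle g'-g,y'-w\rangle\le|\zeta-\zeta'|^2.$$

Let $y'$ lie in the middle half of the given segment, and let $|\zeta-\zeta'|<\sqrt u$. On the segment, $f-a_\zeta$ is nonnegative and within $u$ of an affine function $a$. The nonnegative affine function $a+u$ is at most $3u$ at $y'$, and hence at most $12u$ on the whole segment. So $f(y)-a_\zeta(y)\le12u$. Points $y'$ spaced $2\sqrt u$ apart yield disjoint balls of such $\zeta$. These balls lie in the ball of radius 3, and by (5) their total volume is at least $c/N$.

Divide the unit ball into at most $Cu_0^{-p}$ sets of diameter at most $u_0$. In each, choose a point and a value admissible there that is at most twice the infimum of the admissible values over the set. Draw $\lceil CN\log N\rceil$ independent uniform points $\zeta$ from the ball of radius 3. With positive probability, every chosen point $y$ satisfies $f(y)-a_\zeta(y)\le12u$ for one of them. Since $f-\max a_\zeta$ is 2-Lipschitz, $\max a_\zeta$ has the required accuracy everywhere. Finally, round its coefficients, which are bounded, to multiples of $u_0$. Q.E.D.

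The next lemma improves on the exponent $(m-1)/2$ in (C). It is the step that uses the fact that the cells fill $\Omega$.

**Lemma 4.** There is an $\alpha=\alpha(m)\in(0,(m-1)/2)$ with the following property. For $0<\epsilon\le1$ there is a list of at most $\exp(Ck\epsilon^{-\alpha})$ pairs $(\tilde G,U)$ of Borel sets, with $\lambda(U)\le C\epsilon$. If $G$ is a union of cells of a partition of $\Omega$ into at most $k$ convex sets, then for some pair in the list, $G\,\triangle\,\tilde G$ is covered by $U$ and the cells of volume less than $\epsilon/k$.

*Proof.* We may assume that $\epsilon$ is smaller than a suitable constant, since otherwise $U=\Omega$ will do. Define $\eta,h,N$ by
$$h=\eta^{2p+18},\qquad \epsilon=h\eta^{1/p},\qquad N=h^{-p/2}.$$
Then $N=\epsilon^{-\alpha_0}$ for some $\alpha_0<p/2$. Fix $\alpha\in(\alpha_0,p/2)$. Call a cell *large* if its volume is at least $\epsilon/k$. We attach a code to each partition and then compare partitions with the same code.

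*Step 1: coordinates.* Write $x=(y,z)\in\mathbb R^p\times\mathbb R$, and call the last direction vertical. For each ellipsoid $B$, fix an affine map onto the unit ball that preserves the upward vertical direction, and call the resulting coordinates *$B$-coordinates*.

For a large cell $A_i$ let $B_i=B(A_i)$. Let $2\ell_i$ be the length of the longest vertical chord of $B_i$, so that $B_i$-coordinates divide vertical distances by $\ell_i$. Let $D_i$ be the projection of $B_i$ on $\mathbb R^p$, translated to be centered at the origin. With $\lambda'$ denoting volume in $\mathbb R^p$,
$$\sum_i\ell_i\lambda'(D_i)\le C\sum_i\lambda(B_i)\le C. \tag{6}$$
Put $c_0=1/(8m)$.

*Step 2: the code.* Record the frame of the large cells, and record which of these cells belong to $G$. For each large cell $A_i$, record the following three further items, all described in $B_i$-coordinates.

First, let $K$ be the closure of the projection of $A_i$. It contains the ball of radius $c_0$ about the origin. Apply (B) to obtain a polytope $\{y:\langle y,u_l\rangle\le1\text{ for all }l\}$ between $K$ and $(1+\eta)K$. Replace each $u_l$ by a point within $\eta$ of it in a fixed grid, and replace the right sides by $1-3\eta$. The result is a polytope $\Pi_i$, defined by at most $s=\lceil C\eta^{-(p-1)/2}\rceil\le N$ inequalities, with
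$$(1-4\eta)K\subset\Pi_i\subset(1-\eta)K.$$
Record $\Pi_i$.

Second, consider the *rim* $A_i\setminus(\Pi_i\times\mathbb R)$, which has volume at most $C\eta$. Split it into at most $s$ convex pieces according to the first violated inequality. Each piece $R$ lies in an ellipsoid of volume at most $C(\lambda(R)+\eta/s)$ taken from a fixed family of at most $N^C$ ellipsoids. To see this, apply (A) to the $(\eta/s)$-neighborhood of $R$ and round as in (3). Record that ellipsoid, and record a bracket for $R$ from (C) with $\delta=(s/N)^{2/p}$. The gaps have total volume at most
$$C\delta\eta\le Ch\eta^{1/p}=C\epsilon. \tag{7}$$

Third, let $f_i^-$ and $f_i^+$ be the convex lower and concave upper boundary functions of the closure of $A_i$. They are $(C/\eta)$-Lipschitz on $\Pi_i$. Extend $c\eta f_i^-$ and $-c\eta f_i^+$ from $\Pi_i$ to convex 1-Lipschitz functions on $\mathbb R^p$, and record their approximations from Lemma 3.

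By Lemma 1 with $r=k$ and $\beta=1/\epsilon$, the number of codes is at most
$$(e/\epsilon)^{Ck}\exp(CkN\log^2N)\le\exp(Ck\epsilon^{-\alpha}).$$

We also note a consequence of convexity and of $\Pi_i\subset(1-\eta)K$:
$$\text{for } y\in\Pi_i,\ A_i\text{ contains a translate of }c_0\eta B_i\text{ centered on the vertical line over }y. \tag{8}$$

*Step 3: comparing two partitions.* Return to the original coordinates. For each code fix one reference partition $(A_i)$ having that code, and let $\tilde G$ be its marked union of cells. Let $(A_i^*)$ be any partition with the same code, with large cells matched through the frame. It suffices to construct a set $U$, independent of $(A_i^*)$, such that $\lambda(U)\le C\epsilon$ and $A_j^*\setminus U\subset A_j$ for every large cell $A_j^*$.

Put the small reference cells and all the gaps into $U$. By (6) and (7), their volume is at most $C\epsilon$. Since the reference cells fill $\Omega$, it remains to cover the points $x=(y,z)$ outside the gaps that lie in $A_i\cap A_j^*$ for two different large indices $i,j$. Corresponding rim pieces agree outside the gaps, so such a point has $y\in\Pi_i\cap\Pi_j$.

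Lemma 3 with $L=0$ and $u=h$ gives, for every large index $l$,
$$|f_l^\pm-f_l^{*\pm}|\le h_1\ell_l\ \text{ on }\Pi_l,\qquad\text{where } h_1=Ch/\eta. \tag{9}$$
Consider the vertical chords over $y$ of the large cells with $y\in\Pi_l$. By (8) and (9), the midpoint of each reference chord is interior to the corresponding starred chord. These chords therefore occur in the same order in both partitions.

Rename $i,j$ so that $i$ is the lower of the two. Since $x$ belongs to the lower cell in one partition and to the upper cell in the other,
$$z\text{ lies between }f_i^+(y)\text{ and }f_i^{*+}(y),\quad\text{and between }f_j^-(y)\text{ and }f_j^{*-}(y). \tag{10}$$
Moreover $i$ and $j$ are consecutive in the order, because the midpoint of an intervening chord would be both above and below $z$.

Suppose first that $\min(\ell_i,\ell_j)<\eta^2\max(\ell_i,\ell_j)$. By (9) and (10), $z$ is confined to an interval of length at most $2h_1\eta^2\max(\ell_i,\ell_j)$ that is determined by the reference partition. Charge this interval to the index with the larger $\ell$. Over a given $y$, each index is charged at most twice. By (6), these intervals sweep out a volume of at most $Ch_1\eta^2\le Ch\eta$. Add them to $U$.

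There remain the pairs with $\eta^2\le\ell_i/\ell_j\le\eta^{-2}$, which we call *comparable*. A hyperplane separating $A_i$ from $A_j$ is not vertical, by (8). It is the graph of an affine function $a$ with $f_i^+\le a\le f_j^-$. By (9) and (10), $y$ belongs to the compact convex set
$$S_{ij}=\{y\in\Pi_i\cap\Pi_j:\ f_j^-(y)-f_i^+(y)\le h_1(\ell_i+\ell_j)\}.$$
Call a nonempty $S_{ij}$ *short* if its diameter is less than $\eta^4$ in both $B_i$-coordinates and $B_j$-coordinates, and *long* otherwise.

*Step 4: short contacts.* For a short set,
$$\lambda'(S_{ij})\le\eta^{4p}\lambda'(D_i\cap D_j).$$
Choose $y_0\in S_{ij}$. In $B_i$-coordinates we have $a(y_0)\le2$, and $a\ge-1$ over $y_0+c_0\eta D_i$. By the symmetry of $D_i$, $|a|\le5$ there. Likewise, in $B_j$-coordinates, $|a|\le5$ over $y_0+c_0\eta D_j$.

It follows that the part of $A_j$ over $y_0+\frac12c_0\eta(D_i\cap D_j)$ lies in the cylinder given in $B_i$-coordinates by $|y|\le1$, $|z|\le11\eta^{-2}$. By (8), this part has volume at least $c\eta^{p+1}\ell_j\lambda'(D_i\cap D_j)$. The cells $A_j$ are disjoint, so summing over the short contacts with a given lower cell $i$ yields
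$$\sum_j\ell_j\lambda'(D_i\cap D_j)\le C\eta^{-p-3}\lambda(B_i).$$

For every short contact, add $\{(y,z):y\in S_{ij},\ |z-f_j^-(y)|\le h_1\ell_j\}$ to $U$. Since $p\ge2$, the total volume added is at most $Ch_1\eta^{3p-3}\le Ch\eta$.

*Step 5: long contacts.* Suppose that $S_{ij}$ contains points $y_0,y_1$ at distance at least $\eta^4$ in $B_i$-coordinates. The case of $B_j$-coordinates is the same, with $f_j^-$ in place of $f_i^+$ in the application of Lemma 3 below. Put
$$S_{ij}^\circ=(1-\eta^2)S_{ij}+\eta^2(y_0+y_1)/2\subset S_{ij},$$
so that $\lambda'(S_{ij}\setminus S_{ij}^\circ)\le p\eta^2\lambda'(S_{ij})$.

For fixed $i$, the sets $S_{ij}$ belonging to comparable upper cells are disjoint. Indeed, the chords of these cells have length at least $c_0\eta^3\ell_i$, which exceeds the permitted separation $h_1(\ell_i+\ell_j)\le2\eta^{-2}h_1\ell_i$. By (6), the sets
$$\{(y,z):y\in S_{ij}\setminus S_{ij}^\circ,\ |z-f_i^+(y)|\le h_1\ell_i\}$$
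therefore have total volume at most $Ch_1\eta^2\le Ch\eta$. Add them to $U$.

Now let $y\in S_{ij}^\circ$, and work in $B_i$-coordinates. The point $y$ is the midpoint of a segment of length $\eta^6$ in $S_{ij}$. On this segment, both $f_i^+$ and $f_i^{*+}$ are within $Ch\eta^{-3}$ of $a$. Each is then within $Ch\eta^{-3}$ of a supporting line of its own at $y$. By concavity, on the concentric segment of length $\eta^{10}$ each is within $Ch\eta$ of that line.

We may therefore apply Lemma 3 to the two rescaled functions with $L=\eta^{10}$ and $u=Ch\eta^2$, where $C\ge1$. Condition (5) holds because
$$Lu^{(p-1)/2}\ge\eta^{p+9}h^{(p-1)/2}=h^{p/2}=1/N.$$
The two functions have the same recorded approximation. Hence, in the original coordinates,
$$|f_i^+(y)-f_i^{*+}(y)|\le Ch\eta\,\ell_i.$$
By (10), all remaining points are covered by adding to $U$ the sets $\{(y,z):y\in\Pi_l,\ |z-f_l^\pm(y)|\le Ch\eta\,\ell_l\}$ for all large $l$. Their total volume is at most $Ch\eta$.

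Since $h\eta\le\epsilon$, we have $\lambda(U)\le C\epsilon$. Q.E.D.

### Proof of Theorems 1 and 2

If $m<3$, append independent uniform coordinates to $X$ and replace the cells by cylinders. We may thus assume that $m\ge3$. We may also intersect all cells with $\Omega$.

Let $\tau(1),\tau(2),\ldots$ be independent random signs, independent of the data. By Jensen's inequality, $|a_l|\le E_\tau|\sum_j\tau(j)a_j|$ for every summable sequence $(a_j)$ and every $l$. If $g=\xi_i$ on $A_i$, then
$$|L(g)-\hat L(g)|\le\sum_i|(\nu_n-\nu)(A_i\times\{\xi_i\})|\le2E_\tau\max_G|(\nu_n-\nu)(\tau I_G)|.$$
Here $G$ ranges over the unions of cells, and $\tau I_G$ is the function $(x,j)\mapsto\tau(j)I_G(x)$. It suffices to bound the last deviation for fixed $\tau$, uniformly over all partitions.

Take $\alpha$ from Lemma 4. If $m=3$, then $\alpha<1$. If $m\ge4$, we may increase $\alpha$ if necessary so that $1<\alpha<(m-1)/2$. Put
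$$\gamma=\min\{1/2,\ 1/(1+\alpha)\}.$$
Then $\gamma=1/2$ for $m=3$, and $\gamma>2/(m+1)$ for $m\ge4$. Choose $J\ge0$ with $(k/n)^\gamma\le2^{-J}<2(k/n)^\gamma$.

Let $(G_j,U_j)$ be the pair that Lemma 4 assigns to $G$ at $\epsilon=2^{-j}$, and let $G_{-1}=\emptyset$. The cells of volume less than $2^{-j}/k$ have total volume at most $2^{-j}$, so $\mu(G\,\triangle\,G_j)\le C2^{-j}$. Write
$$I_G=\sum_{j=0}^J(I_{G_j}-I_{G_{j-1}})+(I_G-I_{G_J}).$$
The $j$th increment ranges over at most $\exp(Ck2^{\alpha j})$ functions, each with second moment at most $C2^{-j}$. By (D), its largest contribution has expectation at most $Cr_j$, where
$$r_j=\sqrt{k2^{(\alpha-1)j}/n}+k2^{\alpha j}/n.$$

The remainder contributes at most
$$C2^{-J}+\max\mu_n(U_J)+T/n,$$
where the maximum is over the list, and $T$ is as in Lemma 2 with $t=n2^{-J}/k\ge\sqrt{n/k}$. By (D) and Lemma 2, this has expectation at most $C(2^{-J}+r_J)$. Therefore
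$$E\Delta_{n,k}\le C\Big(2^{-J}+\sum_{j=0}^Jr_j\Big).$$
If $\alpha<1$, the sum is at most $C\sqrt{k/n}$. If $\alpha>1$, it is at most $Cr_J\le C(k/n)^\gamma$. Q.E.D.

### Proof of Theorem 3

We begin with an observation about the uniform noise distribution. Let $T_1,\ldots,T_W$ be fixed disjoint sets with $n\mu(T_l)\ge u$. Consider a rule with values in $\{1,2\}$ that takes a majority vote on each $T_l$ and does not depend on the data elsewhere. It has $L_n=1/2$.

Let $S_l$ be the difference between the numbers of observations of the two states in $T_l$, and let $u_l=n\mu(T_l)$.Then $ES_l^2=u_l$ and $ES_l^4\le u_l+3u_l^2$. By Hölder's inequality, $E|S_l|\ge u_l/\sqrt{1+3u_l}$. Hence
$$E(L_n-\hat L_n)=\frac1{2n}\sum_lE|S_l|\ge\frac{Wu}{2n\sqrt{1+3u}}. \tag{11}$$

*One layer.* Let $0<\delta\le1$. Choose a $(\delta/8)$-net $\mathscr V$ of the unit sphere of $\mathbb R^q$ with $|\mathscr V|\le C\delta^{-(q-1)}$, and put
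$$\Pi=\{x:\langle x,v\rangle\le1\text{ for all }v\in\mathscr V\}.$$
This polytope contains the unit ball and lies in the ball of radius $1+\delta^2/100$.

Let $e_1,\ldots,e_s$ be a maximal $\delta$-separated subset of the unit sphere, so that $s$ has order $\delta^{-(q-1)}$. Define the caps
$$K_i=\{x\in\Pi:\langle x,e_i\rangle>1-\delta^2/10\}.$$
They are disjoint, since for $i\ne j$ and $x\in\Pi$,
$$\langle x,e_i+e_j\rangle\le(1+\delta^2/100)(2-\delta^2/4)<2-\delta^2/5.$$
Each contains a cap of the unit ball of height $\delta^2/10$, and so has volume at least $c\delta^{q+1}$. With $\rho=1-\delta^2/5$, the convex set $K=\Pi\setminus\bigcup_iK_i$ contains $\rho\Pi$.

For any matrix $\sigma\in\{1,2\}^{s\times s}$, put
$$A_i=K_i\times\Big(\Pi\setminus\bigcup_{j:\,\sigma_{ij}=2}K_j\Big),\qquad A_j'=\Big(\Pi\setminus\bigcup_{i:\,\sigma_{ij}=1}K_i\Big)\times K_j.$$
Removing a cap amounts to intersecting with a halfspace, so these $2s$ sets are convex. They partition $(\Pi\times\Pi)\setminus(K\times K)$. Give state 1 to every $A_i$ and state 2 to every $A_j'$. The decision is then $\sigma_{ij}$ on the block $K_i\times K_j$, and outside the blocks it does not depend on $\sigma$.

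Split $(K\times K)\setminus\rho(\Pi\times\Pi)$ into at most $2|\mathscr V|$ convex cells, according to the first violated defining inequality of $\rho(\Pi\times\Pi)$. Give these cells state 1. We have now partitioned the layer $(\Pi\times\Pi)\setminus\rho(\Pi\times\Pi)$.

*Nested layers.* Repeat the construction at the scales $\rho^l$, for $0\le l<\lfloor\delta^{-2}\rfloor$, with a separate matrix in each layer. All these scales are at least $4/5$. The innermost polytope forms one more cell, and the exterior of $\Pi\times\Pi$ splits into at most $2|\mathscr V|$ cells, all with state 1.

This gives a partition of $\mathbb R^{2q}$ into at most $C\delta^{-(q+1)}$ convex cells. It has at least $c\delta^{-2q}$ blocks, whose states can be prescribed independently. Each block lies in $[-2,2]^{2q}$ and has volume at least $c\delta^{2q+2}$.

Divide $[0,1)^{2q}$ into $R$ congruent cubes, and put into each a scaled copy of the restriction of this partition to $[-2,2)^{2q}$. Use $4q$ further cells for the exterior of $[0,1)^{2q}$. If $m$ is odd, multiply every set by $\mathbb R$. For a constant $C_0$ depending only on $m$, there are now at most $C_0R\delta^{-(q+1)}$ cells. There are $W\ge cR\delta^{-2q}$ blocks, each of probability at least $c\delta^{2q+2}/R$.

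*Choice of parameters.* Put $t=\min\{k,n/k\}$. If $t<C_0$, the theorem follows from (2). Otherwise take
$$\delta=(C_0/t)^{1/(q+1)},\qquad R=\big\lfloor(k/t)^{1/(2q)}\big\rfloor^{2q}.$$
Then $4^{-q}k/t\le R\le k/t$, so the partition has at most $k$ cells. Choose each matrix entry by majority vote in its block. In (11) we may take
$$u=\frac{cn}{kt}\ge c,\qquad W\ge c\,\frac kt\,t^{2q/(q+1)}.$$
It follows that
$$E(L_n-\hat L_n)\ge\frac{cW}n\sqrt{\frac n{kt}}\ge c\sqrt{k/n}\;t^{(q-3)/(2q+2)}.$$
Q.E.D.

### Proof of (2)

Apply (11) to the $k$ slabs, with $W=k$ and $u=n/k\ge1$. Q.E.D.
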